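\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nys}{Nystr\"om}

\title{Regret of Online Learning with Adaptive \nys{} Approximation:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\nys{} features allow a kernel model to be learned online in fixed memory. Si, Kumar and Li proposed moving the landmark points during learning, and stated a regret bound for the resulting algorithm. That bound is false as stated: it fails by a margin linear in the number of samples $T$ for the Gaussian kernel, the hinge loss and a single landmark move. We prove a corrected bound for the same algorithm, for every kernel and every convex loss. The proof compares the learner with the orthogonal projection of the optimal classifier, and uses only convexity, Cauchy--Schwarz and Pythagoras' theorem. In the regime where $O(\sqrt T)$ regret was claimed, and with a small ridge parameter in the model update, the worst-case regret is $\Theta(T^{3/4})$. The claimed $O(\sqrt T)$ rate does hold in expectation when the stream is randomly shuffled.
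\end{abstract}

\noindent{\bf Keywords:} Online Learning, Kernel Methods, Regret Analysis.

\section{Introduction}
An online learner must predict each label before it sees the rest of the stream. With a kernel model, its memory normally grows with the number of samples. The \nys{} method \cite{WS} removes this growth by describing every sample through its kernel values at a few \emph{landmark} points.

Landmarks chosen at the start may describe later data poorly. The NOLANA algorithm of Si, Kumar and Li \cite{SKL} therefore moves them by online kmeans, and refits the model by least squares after each move. The main theorem of \cite{SKL} bounds the regret by two gradient descent terms, a cost for each move, and the time average of the \nys{} error. An $O(\sqrt T)$ rate is then deduced.

Our aim is a simpler proof of this theorem. \emph{We cannot prove the statement as printed, because it is false, and so is the rate deduced from it.} We instead prove a corrected bound with the same four parts (Theorem~\ref{thm:main}). The key idea is to regard all the feature maps as subspaces of one Hilbert space, and to follow the part of the optimal classifier that the current subspace misses. One inequality for this residual controls both the cost of a move and the approximation error. No outside lemma, duality argument or sequence of batch optima is needed. The argument also gives the printed inequality for fixed landmarks and $1$-Lipschitz losses, and the $O(\sqrt T)$ rate for shuffled streams and a small ridge parameter. Our approximation term cannot be reduced by a constant factor larger than two.

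Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:problem} states the problem and the original claim. Section~\ref{sec:proof} contains the corrected theorem and its proof, and Section~\ref{sec:examples} the counterexamples.

\section{Related Work}\label{sec:related}
The closest analysis is that of Lu et al.\ \cite{Lu} for fixed landmarks. It combines Zinkevich's telescoping argument for online gradient descent \cite{Zin} with a lemma comparing the exact and approximate batch optima, of the kind proved by Yang et al.\ \cite{Yang}. The argument in \cite{SKL} invokes that lemma. We keep the telescoping argument and obtain the batch comparison as a special case of Eq.~\eqref{eq:subset}. We know of no other regret analysis of NOLANA.

Another line of work studies second-order methods with changing \nys{} features. Calandriello et al.\ \cite{CLV} restart the learner at each change. J\'ez\'equel et al.\ \cite{JGR} and Li and Liao \cite{LL} use nested subspaces, and the latter transfer the model by projection. Comparing with a projected classifier and cutting time into epochs are ideas from this literature. The subspaces of NOLANA are not nested, so a move can also lose information.

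Our other ingredients are also known. Eq.~\eqref{eq:gram} is a form of the description of the spectral error as a projection error by Jin et al.\ \cite{Jin}. Perturbing a regularized minimizer along a segment is the standard device of stability analysis \cite{BE}, applied to kernel approximation in \cite{CMT}. Online convex optimization in random order is studied in \cite{GKL,SKM}.

\section{Nonlinear Online Learning}\label{sec:problem}
Let $k$ be a positive semidefinite kernel on $\R^d$ with reproducing kernel Hilbert space $\cH$. Write $\phi(x)=k(x,\cdot)$, so that $f(x)=\ip{f}{\phi(x)}$. Given samples $(x_1,y_1),\dots,(x_T,y_T)$, a convex loss $\ell(y,\cdot):\R\to\R$ and $\lambda>0$, put
\[
L_t(f)=\frac\lambda2\|f\|^2+\ell(y_t,f(x_t)),\qquad J(f)=\sum_{t=1}^T L_t(f).
\]
Let $f^*$ minimize $J$ over $\cH$. The regret of models $f_1,\dots,f_T$ is $\Reg=\sum_t L_t(f_t)-J(f^*)$.

Let $K$ be the kernel matrix of all $T$ samples, let $\bar K_t$ be its \nys{} approximation from the landmarks of round $t$, and put $\delta_t=\|K-\bar K_t\|_2$. Theorem~4.1 of \cite{SKL} asserts that
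\begin{equation}\label{eq:claim}
\Reg\le\frac{\|w_T^*\|^2}{2\eta}+\frac\eta2L^2T+\tau(R+C)+\frac1{2T\lambda}\sum_{t=1}^T\delta_t .
\end{equation}
Here $\eta$ is the learning rate, $L$ bounds the gradient norms, $\tau$ counts the landmark moves, and $w_t^*$ is the batch optimum for the features of round $t$. The constant $R$ is the largest squared change of the weight vector in a refit, and $C=\max_t\|w_{t+1}^*-w_t^*\|^2$. The rate $O(\sqrt T)$ is claimed, for about $\sqrt T$ landmarks, in the regime
\begin{equation}\label{eq:regime}
\eta=T^{-1/2},\qquad \tau=O(\sqrt T),\qquad \delta:=\max_t\delta_t=O(\sqrt T).
\end{equation}

\section{Proposed Proof}\label{sec:proof}
We first write the feature map and the model update of NOLANA in $\cH$, and then bound the regret.

\subsection{Adaptive \nys{} Approximation as a Projection}
\noindent{\bf Landmark Updates:} The algorithm keeps landmarks $u_1,\dots,u_m$ with counts $N_1,\dots,N_m$. After predicting on $x_t$, it finds the nearest landmark $u_q$. If $\|x_t-u_q\|^2\ge\epsilon$, it moves $u_q$ to $(N_qu_q+x_t)/(N_q+1)$ and increases $N_q$ by one. We ignore a move after round $T$. The $\tau$ moves cut the rounds into $\tau+1$ intervals, called \emph{epochs}.

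\medskip
\noindent{\bf Feature Map:} Let $s_1,\dots,s_r>0$ be the retained eigenvalues of the matrix $(k(u_i,u_j))$ in round $t$, with orthonormal eigenvectors forming the columns of $U$. We take these eigenpairs to be exact, and do not model the error of the numerical solver. The features of $x$ are $\psi_1(x),\dots,\psi_r(x)$, where
\[
\psi_a=s_a^{-1/2}\sum_{i=1}^m U_{ia}\phi(u_i).
\]
By the eigenvalue equation, $\psi_a(u_i)=\sqrt{s_a}\,U_{ia}$ and the $\psi_a$ are orthonormal. We therefore identify a weight vector $w$ with $\sum_a w_a\psi_a$, which has the same norm and the same predictions.

Let $V_t$ be the span of the $\psi_a$, and $P_t$ the orthogonal projection onto $V_t$. Then $\bar K_t$ is the Gram matrix of the vectors $P_t\phi(x_i)$, so $K-\bar K_t$ is the Gram matrix of the vectors $v_i=\phi(x_i)-P_t\phi(x_i)$. Thus the map $h\mapsto(\ip{h}{v_i})_{i\le T}$ has norm $\sqrt{\delta_t}$, and
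\begin{equation}\label{eq:gram}
\sum_{i=1}^T h(x_i)^2\le\delta_t\|h\|^2\qquad\text{for all }h\perp V_t .
\end{equation}

\subsection{Model Update}
\noindent{\bf Gradient Step:} Starting from $f_1=0$, the algorithm computes $\bar f_{t+1}=f_t-\eta g_t$. Here $g_t\in V_t$ is a subgradient at $f_t$ of the restriction of $L_t$ to $V_t$.\footnote{As in the proof in \cite{SKL}, each round takes one gradient step. The step includes the regularizer, as the first-stage objective of \cite{SKL} does, although their pseudocode displays only $\nabla\ell$. Without the regularizer, \eqref{eq:claim} fails even for $\tau=\delta=0$. Take $k\equiv1$, $\lambda=2$, $\eta=T^{-1/2}$, the hinge loss and labels $+1$. After $\lceil\sqrt T\rceil$ rounds the weight is at least $1$ and costs at least $1$ per round, while the weight $1/2$ costs $3/4$.} If no landmark moves, then $f_{t+1}=\bar f_{t+1}$.

\medskip
\noindent{\bf Refit:} After a move, $f_{t+1}$ minimizes $\sum_i(f(u_i)-\bar f_{t+1}(u_i))^2+\theta\|f\|^2$ over $f\in V_{t+1}$, where the $u_i$ are the new landmarks and $\theta\ge0$. In the new basis the normal equations read
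\[
(s_a+\theta)w_a=\sqrt{s_a}\sum_iU_{ia}\bar f_{t+1}(u_i)=s_a\ip{\bar f_{t+1}}{\psi_a}.
\]
So the refit projects onto $V_{t+1}$ and then shrinks each coordinate:
\begin{equation}\label{eq:refit}
\ip{f_{t+1}}{\psi_a}=(1-\gamma_a)\ip{\bar f_{t+1}}{\psi_a},\qquad \gamma_a=\frac{\theta}{s_a+\theta}.
\end{equation}
Let $\gamma$ be the largest $\gamma_a$ in any refit, with $\gamma=0$ if there is no refit.

\subsection{Analysis}
Let $G$ be a common Lipschitz constant of the functions $\ell(y_i,\cdot)$ on the intervals $|z|\le\|f^*\|\sqrt{k(x_i,x_i)}$. This adds no hypothesis, since a convex function on $\R$ is Lipschitz on bounded intervals. For the hinge and logistic losses we can take $G=1$. For an epoch $I$, let $p_I=|I|/T$, and let $\delta_I$ be the common value of $\delta_t$ on $I$.

\medskip
\noindent{\bf Regret Analysis:} The corrected bound is as follows.

\begin{theorem}\label{thm:main}
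For every kernel, convex loss and sequence of samples, and every $\eta>0$, if $\|g_t\|\le L$ in all rounds, then
\begin{equation}\label{eq:main}
\Reg\le\frac{\|f^*\|^2}{2\eta}+\frac\eta2L^2T
+\frac{\tau}{2\eta}\Big(\gamma\|f^*\|^2+\frac{G^2\delta}{\lambda^2T}\Big)
+\frac{G^2}{2\lambda}\sum_{\text{epochs }I}\big(2\sqrt{p_I}-p_I\big)\delta_I .
\end{equation}
\end{theorem}

\begin{proof}
Let $h_t=f^*-P_tf^*$, let $A$ be a nonempty set of rounds, and let $0<c\le1$. We have $\|f^*-ch_t\|^2=\|f^*\|^2-(2c-c^2)\|h_t\|^2\le\|f^*\|^2$. Hence the Lipschitz bound, Cauchy--Schwarz and \eqref{eq:gram} give
\begin{equation}\label{eq:key}
\sum_{i\in A}\big(L_i(f^*-ch_t)-L_i(f^*)\big)\le cG\sqrt{|A|\delta_t}\,\|h_t\|-\frac{\lambda|A|}2(2c-c^2)\|h_t\|^2 .
\end{equation}
If $A$ contains all rounds, the left side is nonnegative because $f^*$ minimizes $J$. Dividing by $c$ and letting $c\to0$ yields
\begin{equation}\label{eq:residual}
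\|h_t\|\le\frac G\lambda\sqrt{\delta_t/T}.
\end{equation}
For any $A$ and $c=1$, the right side of \eqref{eq:key} increases with $\|h_t\|$ on $[0,\frac G\lambda\sqrt{\delta_t/|A|}]$. We may therefore substitute \eqref{eq:residual}, which gives
\begin{equation}\label{eq:subset}
\sum_{i\in A}\big(L_i(P_tf^*)-L_i(f^*)\big)\le\frac{G^2\delta_t}{2\lambda}\big(2\sqrt p-p\big),\qquad p=|A|/T .
\end{equation}

Next we compare $f_t$ with $P_tf^*$. Put $D_t=\|f_t-P_tf^*\|^2$ and $\bar D_t=\|\bar f_{t+1}-P_tf^*\|^2$. By convexity,
\begin{equation}\label{eq:step}
L_t(f_t)-L_t(P_tf^*)\le\ip{g_t}{f_t-P_tf^*}=\frac{D_t-\bar D_t}{2\eta}+\frac\eta2\|g_t\|^2 .
\end{equation}
Without a move, $D_{t+1}=\bar D_t$. After a move, let $\alpha$ and $\beta$ be the $\psi_a$-coordinates of $\bar f_{t+1}$ and $f^*$ in the new basis. Convexity of the square gives $((1-\gamma_a)\alpha-\beta)^2\le(1-\gamma_a)(\alpha-\beta)^2+\gamma_a\beta^2$. Summing over $a$ and using \eqref{eq:refit},
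\[
D_{t+1}\le\|\bar f_{t+1}-f^*\|^2+\gamma\|f^*\|^2=\bar D_t+\|h_t\|^2+\gamma\|f^*\|^2,
\]
where the equality holds because $\bar f_{t+1}\in V_t$. Now sum \eqref{eq:step} over $t$, using \eqref{eq:residual}, $D_1\le\|f^*\|^2$ and $\bar D_T\ge0$:
\begin{equation}\label{eq:track}
\sum_{t=1}^T\big(L_t(f_t)-L_t(P_tf^*)\big)\le\frac{\|f^*\|^2}{2\eta}+\frac\eta2L^2T+\frac{\tau}{2\eta}\Big(\gamma\|f^*\|^2+\frac{G^2\delta}{\lambda^2T}\Big).
\end{equation}
Adding \eqref{eq:subset} once for each epoch $I$, with $A=I$ and $t\in I$, gives \eqref{eq:main}.
\end{proof}

\noindent{\bf Comparison with the Original Bound:} The first terms of \eqref{eq:claim} and \eqref{eq:main} nearly agree. Strong convexity of $J$ and \eqref{eq:subset} with $p=1$ give
\begin{equation}\label{eq:batch}
\frac{\lambda T}2\|w_T^*-f^*\|^2\le J(w_T^*)-J(f^*)\le J(P_Tf^*)-J(f^*)\le\frac{G^2\delta_T}{2\lambda},
\end{equation}
so $\|w_T^*-f^*\|\le\frac G\lambda\sqrt{\delta/T}$. The second terms are identical. The third term of \eqref{eq:main} is $O(\tau)$, like that of \eqref{eq:claim}, in the regime \eqref{eq:regime} with $\gamma=O(\eta)$. Here and below, $O(\cdot)$ treats $\lambda$, $L$, $G$ and $\|f^*\|$ as constants. The main change is in the last term. Apart from the scale factor $G^2$, an epoch has weight $p_I$ in \eqref{eq:claim} and weight $2\sqrt{p_I}-p_I$ in \eqref{eq:main}.

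The following parts of the original claims survive.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(a)] If $\tau=0$ and $G\le1$, then \eqref{eq:claim} holds as printed.
\item[(b)] If $\eta=T^{-1/2}$, then $\Reg=O\big((1+\gamma\tau)\sqrt T+\delta\sqrt{\tau+1}\big)$. In the regime \eqref{eq:regime}, this is $O(\sqrt T)$ if $\tau=O(1)$, and $O(T^{3/4})$ if $\gamma=O(T^{-1/4})$.
\item[(c)] Suppose a fixed data set arrives in uniformly random order, independent of the initialization. Then \eqref{eq:main} holds with its last term replaced by $3G^2\delta/(2\lambda)$ and expectations taken on both sides. In particular, if \eqref{eq:regime} and $\gamma=O(T^{-1/2})$ hold uniformly over runs, then $\mathbb E[\Reg]=O(\sqrt T)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Inequality \eqref{eq:step} remains valid with $w_T^*\in V_t$ in place of $P_tf^*$. It then telescopes to $\sum_tL_t(f_t)-J(w_T^*)\le\|w_T^*\|^2/(2\eta)+\eta L^2T/2$. Add the bound on $J(w_T^*)-J(f^*)$ from \eqref{eq:batch}.

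(b) In \eqref{eq:main}, use $\sum_I\sqrt{p_I}\le\sqrt{\tau+1}$ and $\tau/\sqrt T\le\sqrt\tau$.

(c) Neither $f^*$ nor $G$ depends on the order. Condition on everything before round $t$. This fixes $P_t$, the norm $\delta_t$, and the set $A$ of the $n=T-t+1$ unseen samples. The next sample is uniform on $A$. By \eqref{eq:subset}, the conditional expectation of $L_t(P_tf^*)-L_t(f^*)$ is therefore at most
\[
\frac{G^2\delta_t}{2\lambda}\Big(\frac2{\sqrt{nT}}-\frac1T\Big).
\]
The factors in parentheses are positive, and their sum over $n=1,\dots,T$ is at most $3$. Take expectations, use $\delta_t\le\delta$, sum over $t$, and add \eqref{eq:track}.
\end{proof}

The conditions on $\gamma$ hold automatically when $\theta=0$. Random order is also how the data are presented in the experiments of \cite{SKL}.

\section{Counterexamples}\label{sec:examples}
We now show that the corrections are needed. All examples use the hinge loss $\max(0,1-yz)$, labels $+1$, $\eta=T^{-1/2}$, threshold $\epsilon=2$ and initial counts $1$. They satisfy $k(x,x)\le\lambda$ and $\eta\lambda\le1$.

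These choices keep all constants bounded. We have $\|g_t-\lambda f_t\|\le\sqrt\lambda$, so $\|\bar f_{t+1}\|\le(1-\eta\lambda)\|f_t\|+\eta\sqrt\lambda$. A refit does not increase the norm, so by induction all iterates have norm at most $1/\sqrt\lambda$. Comparison with $J(0)=T$ bounds the batch optima. Hence
\begin{equation}\label{eq:constants}
L=2\sqrt\lambda\ \text{ is admissible},\qquad \|f^*\|^2,\ \|w_t^*\|^2\le\frac2\lambda,\qquad R\le\frac4\lambda,\qquad C\le\frac8\lambda .
\end{equation}

For a lower bound on the regret, note that every $f\in V_t$ satisfies
\[
L_t(f)\ge\frac\lambda2\|f\|^2+1-\ip{f}{P_t\phi(x_t)}\ge1-\frac{\|P_t\phi(x_t)\|^2}{2\lambda}.
\]
Put $\mu=\frac1T\sum_t\phi(x_t)$. Since $\mu(x_t)\le\lambda$ for all $t$, we have $J(f^*)\le J(\mu/\lambda)=T-T\|\mu\|^2/(2\lambda)$. Therefore
\begin{equation}\label{eq:lower}
\Reg\ge\frac1{2\lambda}\sum_{t=1}^T\big(\|\mu\|^2-\|P_t\phi(x_t)\|^2\big).
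\end{equation}
This holds for any models $f_t\in V_t$, so it does not depend on the details of the gradient step or the refit.

\subsection{The Original Inequality}
\begin{proposition}\label{prop:false}
For every $\theta\ge0$ and every odd $T>3000$, inequality \eqref{eq:claim} fails on a run of NOLANA with a Gaussian kernel and $\tau=1$.
\end{proposition}

\begin{proof}
Take $k(x,x')=2^{-(x-x')^2}$ on $\R$, $\lambda=1$, and a single landmark at $0$. Write $T=2n+1$. The stream consists of $n$ copies of $1$, then the point $2$, then $n$ copies of $0$. Only the point $2$ causes a move, and it sends the landmark to $1$.

Every sample arrives at distance at least $1$ from the current landmark $u$, so $\|P_t\phi(x_t)\|^2=k(u,x_t)^2\le1/4$. All kernel values are positive, so $\|\mu\|^2\ge(n/T)^2\|\phi(0)+\phi(1)\|^2=3n^2/T^2$. By \eqref{eq:lower},
\[
\Reg\ge\frac{3n^2}{2T}-\frac T8\ge\frac T4-1 .
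\]
For either position of the landmark, $K-\bar K_t$ is positive semidefinite with trace $\sum_i(1-k(u,x_i)^2)\le3n/4+1$. Thus $\delta_t\le3T/8+1$. By \eqref{eq:constants}, the right side of \eqref{eq:claim} is at most $3T/16+3\sqrt T+13$. This is less than $T/4-1$ for $T>3000$.
\end{proof}

The example locates the main gap in the original proof. The batch lemma of \cite{Lu} bounds the average $\frac1T\sum_iL_i(w_t^*)$, whereas the regret involves the single term $L_t(w_t^*)$. Their sums over $t$ agree when the landmarks are fixed. They can differ greatly when each feature map meets the samples that it represents worst.

\subsection{The Rate}
\begin{proposition}\label{prop:rate}
For $T=n^2$ with $n\ge4$ and every $\theta\ge0$, there is a run of NOLANA with $\lambda=4$, $m=r=\sqrt T$, $\tau<\sqrt T$ and $\delta\le4\sqrt T$ whose regret is at least $T^{3/4}/4$. The regret is also at least half of the last term of \eqref{eq:main}, with $G=1$.
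\end{proposition}

\begin{proof}
Let $e_1,\dots,e_{n+1}$ be the standard basis of $\R^{n+1}$, let $b=n^{-1/2}$, and let $v=b(e_1+\dots+e_n)$, a unit vector. For $j=1,\dots,n$ define
\[
\Phi(10j)=e_{j+1},\qquad\Phi(10j+1)=e_j,\qquad\Phi(10j-1)=\Phi(10j+2)=e_j+v,
\]
and let $\Phi=0$ elsewhere on $\R$. The kernel $k(x,x')=\ip{\Phi(x)}{\Phi(x')}$ satisfies $k(x,x)\le4$, and we may identify $\cH$ with $\R^{n+1}$ and $\phi$ with $\Phi$.

Start with landmarks $10,20,\dots,10n$. The stream has $n$ blocks. Block $j$ consists of $n-1$ copies of $10j-1$ followed by $10j+2$. Only its last point causes a move, from $10j$ to $10j+1$. So the blocks are the epochs, and $V_t=e_j^\perp$ during block $j$. In that block $K-\bar K_t$ has rank one, and
\[
\|P_t\phi(x_t)\|^2=1-b^2,\qquad
\delta_t=\sum_{i=1}^T\ip{\phi(x_i)}{e_j}^2=n\big((1+b)^2+(n-1)b^2\big)=2n(1+b).
\]
Since $\mu=(1+b)v$, inequality \eqref{eq:lower} gives $\Reg\ge Tb(1+b)/4\ge T^{3/4}/4$. Each epoch has $p_I=b^2$, so the last term of \eqref{eq:main} equals $(2-b)\,Tb(1+b)/4$.
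\end{proof}

For $\theta=0$, the other terms of \eqref{eq:main} are $O(\sqrt T)$ on this run. Theorem~\ref{thm:main} is then tight within a factor $2+o(1)$, and the exponent $3/4$ in Corollary~\ref{cor}(b) is optimal.

\subsection{The Cost of a Refit}
The factor $1/\eta$ in the third term of \eqref{eq:main} is also needed. Take $k\equiv1$, $\lambda=1$, one landmark, $T=n^2$ with $n\ge2$, and inputs that cause a move every $n$ rounds. Then $\delta=0$ and $\gamma=\theta/(1+\theta)$. The model is a number $w\in[0,1)$, the optimum is $f^*=1$, and a round contributes $(1-w)^2/2$ to the regret.

By \eqref{eq:refit}, every epoch starts with $1-w\ge\gamma$. Each gradient step multiplies $1-w$ by $1-1/n$. Since $(1-1/n)^{n-1}\ge1/3$, we obtain $\Reg\ge\gamma^2T/18$. For fixed $\theta>0$ this has order $\tau/\eta$, even though the kernel approximation is exact.

\section{Conclusion}
The regret bound stated for NOLANA does not hold in general, but a corrected bound follows from a short comparison with the projections of the optimal classifier. With $O(\sqrt T)$ moves, \nys{} error $O(\sqrt T)$ and a small ridge parameter, the regret is $\Theta(T^{3/4})$ in the worst case and $O(\sqrt T)$ in expectation on a shuffled stream.

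\end{document}
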